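# The Supply Complexity of Market-Clearing Prices Learned from a Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller of $K$ goods can compute prices that clear a sample of buyers and then post them to new buyers. Standard guarantees for this rule require the supply of every good to grow linearly with $K$. We determine whether that growth is necessary. For unit-demand buyers it is not: each price obeys the same distribution-free law as a single order statistic. At the largest equilibrium prices of the sample, the population demand for a good is at most a Beta variable whose parameters do not involve $K$, with equality whenever the price is positive. A similar upper bound holds for all equilibrium prices at once. Clearing every good to relative error $\varepsilon$ with confidence $1-\delta$ therefore takes supply $\Theta(\varepsilon^{-2}\log(K/\delta))$, and the lower bound applies to every pricing rule. For buyers who want bundles, sample equilibrium prices need supply $\Omega(K)$, even under gross substitutes. As an application, one sample per unit-demand buyer and two static price lists recover a $1-\varepsilon$ fraction of optimal welfare with supply $O(\varepsilon^{-2}\log(K/\varepsilon))$.

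## 1 Introduction

Posted prices let buyers allocate goods among themselves. If the prices are in equilibrium, individual choices can respect every supply and maximize welfare. In practice, prices are fitted to past buyers and faced by future ones, so their usefulness depends on how much they overfit.

With one good, this is a classical question. The price is an order statistic, and the fraction of future buyers above it has a Beta law (Wilks, 1941). Han et al. (2026) apply that law to $K$ separately calibrated class thresholds. They show that $\varepsilon^{-2}\log K$ observations per class suffice, and they prove necessity by hiding one sign in each pair of classes.

Prices resemble class thresholds, with units of supply in the role of labels. However, demand for one good depends on all $K$ prices, and each price can depend on the whole sample. Existing analyses handle this coupling by uniform convergence over price vectors, at the cost of a factor $K$ in the supply of each good (Agrawal et al., 2014; Hsu et al., 2016). They give no guarantee when there are more kinds of goods than copies of each.

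**Central question.** Do the equilibrium prices of a sample need supply linear in $K$ to clear a new market, or does the logarithmic rate for separate thresholds survive the coupling?

The answer depends on whether buyers want one good or several. Our contributions are:

- For bundle buyers, we show that linear supply is necessary, even with gross-substitutes valuations and for every choice of equilibrium.
- For unit-demand buyers, we prove an exact finite-sample law for out-of-sample demand, both for independent buyers and for random splits of a fixed population.
- We deduce that the supply complexity is $\Theta(\varepsilon^{-2}\log(K/\delta))$, an exponential improvement in the dependence on $K$.
- We obtain near-optimal online allocation from prices that are never or rarely updated.

## 2 Related work

**Generalization of equilibrium prices.** The closest work is Hsu et al. (2016). They study equilibrium prices for unit-demand and matroid-based valuations, and control demand in a new market when supplies are of order $K/\varepsilon^2$, up to logarithms. Differentially private auctions operate with polylogarithmic supply (Hsu et al., 2014), but they use noisy approximate prices and give additive welfare guarantees.

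**Online allocation.** Learning dual prices from a sample goes back to Devanur and Hayes (2009), Feldman et al. (2010), and Agrawal et al. (2014). The last paper leaves a gap between a sufficient budget linear in $K$ and a necessary budget logarithmic in $K$. Later algorithms closed it by recomputing at every arrival (Kesselheim et al., 2014; Agrawal and Devanur, 2015), which does not decide whether sample prices themselves suffice. The symmetry argument of Kesselheim et al. controls mean demand. Fixed prices require a tail bound, since all buyers face the same pricing error. For nonidentical buyers with one sample each, Ghuge et al. (2025) handle general resource allocation with dynamic prices and budgets of order $\varepsilon^{-6}$, up to logarithms.

**Tolerance limits.** From Han et al. (2026) we take the plan of matching a per-class Beta law with a product test over paired classes. Our lower bound adapts their construction. The upper bound also uses the idea of statistically equivalent blocks, in which the ranking function may change after each observation is removed (Tukey, 1947; Fraser, 1951). Nesting of optimal assignments is standard (see Buck et al., 2002). To our knowledge, the new step is that this nesting turns each good's demand region into a tolerance region.

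| Work | Buyers | Prices | Sufficient supply |
|---|---|---|---|
| Hsu et al. (2016) | Bundles, i.i.d. | One list | $\tilde O(K\varepsilon^{-2})$ |
| Agrawal et al. (2014) | Packing, random order | $O(\log(1/\varepsilon))$ lists | $\tilde O(K\varepsilon^{-2})$ |
| Ghuge et al. (2025) | General, one sample each | Dynamic | $\tilde O(\varepsilon^{-6})$ |
| This work | Unit demand, i.i.d. | One list | $4\varepsilon^{-2}\log(2K/\delta)$ |
| This work | Unit demand, random order | $O(\log(1/\varepsilon))$ lists | $O(\varepsilon^{-2}\log(K/\varepsilon))$ |
| This work | Unit demand, one sample each | Two static lists | $O(\varepsilon^{-2}\log(K/\varepsilon))$ |

## 3 Problem and information model

Good $c\in\{1,\dots,K\}$ has integer supply $b_c\ge1$, and $B=\min_c b_c$. A unit-demand buyer is a value vector $v\in\mathbb R^K$. Prices are vectors $p\ge0$. Option $0$ means buying nothing, with $v_0=p_0=0$. The buyer *demands* option $j$ if $v_j-p_j$ equals
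$$u_v(p)=\max_{0\le l\le K}(v_l-p_l).$$

An assignment $a$ gives one option to each buyer in a finite population $V$. Write $\ell_j(a)$ for the number assigned to $j$, and $w(a)=\sum_v v_{a(v)}$ for the welfare. The assignment is feasible if $\ell_c(a)\le b_c$ for every good. Let $W(V,b)$ be the largest feasible welfare.

Prices are *Walrasian* for $V$ if some feasible assignment gives every buyer a demanded option and sells out every good with a positive price. Such an assignment is optimal, because every assignment satisfies
$$w(a)\le\sum_v u_v(p)+\sum_c p_c\,\ell_c(a),\tag{1}$$
with equality exactly when all buyers receive demanded options.

**Ties.** A population is *generic* if distinct assignments have distinct welfare. Independent buyers with densities are generic almost surely, and any population becomes generic after an arbitrarily small perturbation. Some such condition is needed, since prices cannot separate identical buyers.

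**Safety and clearing.** The seller observes a sample $S$ of $n$ independent buyers from an unknown law $\mu$ with a density. Let $\mu_c(p)$ be the probability that a new buyer demands $c$. Prices are *$\varepsilon$-safe* if
$$n\mu_c(p)\le(1+\varepsilon)b_c\quad\text{for every }c.$$
Very high prices are always safe. We therefore call prices *$\varepsilon$-clearing* if they are $\varepsilon$-safe and also satisfy $n\mu_c(p)\ge(1-\varepsilon)b_c$ whenever $p_c>0$.

The one-good case is the benchmark.

**Proposition 1 (Wilks, 1941).** *Let $K=1$ and $b_1\le n$, and suppose values are positive. The largest Walrasian price $\bar p$ is the $b_1$-th highest sample value, and $\mu_1(\bar p)\sim\mathrm{Beta}(b_1,n-b_1+1)$.*

## 4 What sample prices miss when buyers want bundles

In this section only, a buyer may take any subset of goods, with at most one copy of each. Demand and Walrasian prices are defined as before, with subsets as options. An *assignment valuation* values a subset by its best matching to a list of unit-demand agents. These valuations are matroid-based and satisfy gross substitutes.

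**Proposition 2 (Linear supply is necessary for bundles).** *For every $B\ge1$ there are a market with $K=27B+19$ goods and minimum supply $B$, a sample size $n$, and a law on assignment valuations with the following property. Every sample has Walrasian prices. At all such prices, the expected demand of $n$ new buyers for one fixed good exceeds twice its supply, however ties are broken.*

**Proof idea.** Each buyer type uses less of its own cluster of goods than other types do. A cluster is therefore uncongested exactly when its type appears in the sample. Every sampled buyer is served in its own cluster, so a common fallback good has price zero. Most new buyers have unseen types, find their own cluster expensive, and choose the fallback. Appendix A.1 gives the construction.

**Scope of the obstruction.** The linear dependence on $K$ in Hsu et al. (2016) cannot be removed for matroid-based valuations. The proposition concerns exact sample equilibria and does not exclude other pricing rules.

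## 5 Marginal prices and supply complexity

For unit-demand buyers, we use the following rule. Here $e_c$ is the $c$-th unit vector.

> **Algorithm 1 (Marginal prices).** Given a sample $S$ and supplies $b$, post
> $$\bar p_c(S,b)=W(S,b)-W(S,b-e_c),\qquad c=1,\dots,K.$$

This is the coordinatewise largest Walrasian price vector of the sample (Leonard, 1983; Gul and Stacchetti, 1999).

Let $U_{(k)}$ be the $k$-th smallest of $n$ independent uniform variables on $[0,1]$. Thus $U_{(k)}\sim\mathrm{Beta}(k,n-k+1)$ for $k\le n$. Set $U_{(k)}=1$ for $k>n$.

> **Theorem 3 (Supply cost of clearing a new market).** *Fix any $K,n,b$ and any law $\mu$ with a density. For each good $c$ there are functions $Z_c,Z_c^+$ of the sample, distributed as $U_{(b_c)}$ and $U_{(b_c+1)}$, for which (a) and (b) hold almost surely.*
>
> *(a) Every Walrasian price vector $p$ of the sample satisfies $\mu_c(p)\le Z_c^+$.*
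>
> *(b) The marginal prices satisfy $\mu_c(\bar p)\le Z_c$, with equality whenever $\bar p_c>0$.*
>
> *(c) Let $\varepsilon,\delta\in(0,1)$ and $B\ge4\varepsilon^{-2}\log(2K/\delta)$. With probability at least $1-\delta$, all Walrasian prices of the sample are $\varepsilon$-safe and $\bar p$ is $\varepsilon$-clearing.*
>
> *(d) Let $K\ge2$, $\varepsilon\le1/4$ and $\delta\le1/2$. Take all supplies equal to $B$, and $n=2\lfloor K/2\rfloor B$. If any possibly randomized rule returns $\varepsilon$-clearing prices with probability at least $1-\delta$ under every law with a density, then*
> $$B\ge\frac1{16\varepsilon^2}\log\frac{\lfloor K/2\rfloor}{8\delta}.$$

Values may be unbounded and may depend on each other across goods in any way. The laws in (a) and (b) involve neither $K$ nor the other supplies.

Both parts follow from a statement about fixed populations. For a binary string $\omega$, let $z_k(\omega)$ count the zeros preceded by fewer than $k$ ones.

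**Theorem 4 (Fixed populations).** *Let $V$ be generic and let $\xi\in\{0,1\}^V$ be exchangeable random marks. Put $S=\{\xi=1\}$ and $F=V\setminus S$. Let $N_c(p)$ count the buyers in $F$ who demand $c$. For each $c$ there is a random string $\omega^c$, with the same law as $\xi$, such that:*

*(a) $N_c(p)\le z_{b_c+1}(\omega^c)$ for all Walrasian prices $p$ of $S$;*

*(b) $N_c(\bar p)\le z_{b_c}(\omega^c)$, with equality whenever $\bar p_c>0$.*

**Corollary 5 (Realized demand).** *Split a generic population uniformly into equal halves $S$ and $F$. Fix $c$ and $\eta\in(0,1)$. With probability at least $1-2e^{-\eta^2b_c/6}$, all Walrasian prices of $S$ satisfy $N_c(p)\le(1+\eta)b_c$, and either $\bar p_c=0$ or $N_c(\bar p)\ge(1-\eta)b_c$.*

**Why the coupling costs nothing.** Fix a good $c$ and imagine giving it to everyone. Remove buyers from $c$ one at a time, always choosing the buyer whose transfer to the rest of the market loses the least welfare. The last buyers to be removed are the optimal holders of $c$. The loss from a transfer depends only on the candidate and on the buyers already removed. The procedure therefore never needs to know which remaining buyers belong to the sample, so their marks stay exchangeable. This gives the one-good law. A union bound over goods adds $\log K$, and the paired construction shows that this term cannot be avoided.

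## 6 Consequences for online allocation

Let $s$ be the true supply vector, $s_{\min}$ its smallest entry, and $\mathrm{OPT}$ the optimal welfare of the arriving buyers. Each buyer takes its best option still in stock at the prices it is offered.

**Corollary 6 (One sample per buyer).** *Suppose the buyers are independent, with possibly different densities, and $\mathbb E\,\mathrm{OPT}<\infty$. The seller has one independent sample from each buyer's law. Let $\varepsilon\in(0,1)$ and*
$$s_{\min}\ge1024\,\varepsilon^{-2}\log(20K/\varepsilon).$$
*Then the seller can fix two price lists in advance, offer each to a random half of the buyers, and obtain expected welfare at least $(1-\varepsilon)\mathbb E\,\mathrm{OPT}$. The arrival order may depend on all values and all randomness. For identically distributed buyers, one list suffices.*

Each half is priced from the samples of the other half, as in the random sampling auctions of Goldberg et al. (2001). The proof exchanges samples with realized values, following Azar et al. (2014).

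The next result concerns the doubling schedule of Agrawal et al. (2014), run with the largest optimal dual solution.

**Corollary 7 (Random order).** *Suppose a generic population of known size arrives in uniformly random order. Let $\varepsilon\in(0,1/2]$, $J=\lceil\log_2(1/\varepsilon)\rceil$, and*
$$s_{\min}\ge2048\,\varepsilon^{-2}\log(3KJ/\varepsilon).$$
*Then $J$ calls to Algorithm 1 give expected welfare at least $(1-3\varepsilon)\mathrm{OPT}$.*

Kesselheim et al. (2014) need no factor $\log K$ in this model, but they solve a program at each arrival. The gain in Corollary 7 is logarithmic supply with a number of updates that depends only on $\varepsilon$.

## 7 Discussion and limitations

Our bound on excess demand covers every equilibrium, whereas the bound on unsold supply is proved only for the largest prices. The lower bound concerns simultaneous clearing. It does not show that every online algorithm needs $\log K$ supply to obtain high welfare. Proposition 2 uses bundles of size proportional to $K$, so bundles of bounded size remain open. Our online results improve the rates of Agrawal et al. and Ghuge et al. only for unit demand, and their models are more general. The earlier pricing bounds are quoted from memory, and none of our proofs relies on them.

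## 8 Conclusion

For unit-demand buyers, the $K$ marginal prices of a sample generalize as well as $K$ separate quantiles. They clear a new market with supply of order $\varepsilon^{-2}\log(K/\delta)$, which is optimal among all pricing rules. For bundle buyers, sample equilibria can require supply linear in $K$.

## Appendix A: Proofs

We write $S+v$ for $S\cup\{v\}$. We use the following Chernoff–Hoeffding bounds. If $X$ is binomial or hypergeometric with $r$ draws and mean $\lambda$, then for $t>0$,
$$P\{\pm(X-\lambda)\ge t\}\le e^{-2t^2/r},\qquad P\{X\le\lambda-t\}\le e^{-t^2/(2\lambda)},\qquad P\{X\ge\lambda+t\}\le e^{-t^2/(2\lambda+t)}.\tag{2}$$
The last bound also holds when $\lambda$ is any upper bound on the mean. The hypergeometric case follows from Hoeffding (1963, Theorem 4).

### A.1 Proof of Proposition 2

*Construction.* Put $n=3B+2$. There is one fallback good with supply $B$. There are also $3n$ clusters $C_1,\dots,C_{3n}$, each consisting of three goods with supply $2B+1$. Each cluster thus contains $2n-1$ copies, and $K=9n+1=27B+19$.

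A buyer has a uniform type $j\in\{1,\dots,3n\}$ and values a subset $X$ at
$$4\sum_{l\ne j}\min\{2,|X\cap C_l|\}+\max\bigl\{2\cdot\mathbf 1[X\cap C_j\ne\emptyset],\ \mathbf 1[\text{fallback}\in X]\bigr\}.$$
This is an assignment valuation, with two agents for each other cluster and one agent for $C_j$ and the fallback.

*One equilibrium.* Call a cluster *seen* if its type occurs in the sample. Set price $4$ on unseen clusters and $0$ elsewhere. List each cluster's copies cyclically by good, so that consecutive copies are distinct goods.

In a seen cluster, give one copy to each buyer of its type and two consecutive copies to every other buyer. This uses at most $2n-1$ copies. In an unseen cluster, give two consecutive copies to each of $n-1$ buyers and one copy to the remaining buyer. Leave the fallback unsold. Every buyer maximizes utility and every priced good sells out, so this is an equilibrium.

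*All equilibria.* Inequality (1) also holds for bundles. Its equality case shows that any Walrasian prices support every optimal allocation. Hence the fallback always has price zero.

In an unseen cluster, the buyer holding one good declines the other two, so their prices are at least $4$. Rotating the three goods gives another optimal allocation. Hence all three prices are at least $4$.

A new buyer of unseen type therefore takes nothing from its own cluster and strictly gains by taking the fallback. At least two thirds of the types are unseen, so the expected demand for the fallback is at least $2n/3>2B$. ∎

### A.2 The elimination order

Fix a generic population $V$ and a good $c$. Subsets of $V$ are also generic. For $0\le k\le|V|$, let $a_k$ be the best assignment that has load exactly $k$ at $c$ and respects the other supplies. Let $A_k(V)$ be the set of buyers it assigns to $c$.

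**Lemma 8 (Exchange).**

*(i) $A_{k-1}(V)\subset A_k(V)$ for $1\le k\le|V|$.*

*(ii) If $S+v$ is generic, the load of $c$ in the optimal assignment of $S+v$ is at least its load in the optimal assignment of $S$.*

*Proof.* Let $a,a'$ be assignments of one population with $\ell_c(a)>\ell_c(a')$. On the set of options, draw an arc $a(x)\to a'(x)$ for each buyer $x$ on which they differ.

No arc leaves the set of options reachable from $c$. The total load of that set is therefore at least as large under $a'$ as under $a$, so the set contains an option whose load is strictly larger under $a'$. Take a simple path from $c$ to that option, and stop early if the path reaches $0$. Its endpoint $j$ satisfies $j=0$ or $\ell_j(a)<\ell_j(a')$. No arc of the path enters $c$ or leaves $0$.

Swap $a$ and $a'$ on the buyers of this path, obtaining $\tilde a$ and $\tilde a'$. Then
$$w(\tilde a)+w(\tilde a')=w(a)+w(a').\tag{3}$$
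Passing from $a$ to $\tilde a$ moves one unit of load from $c$ to $j$, and passing from $a'$ to $\tilde a'$ moves one unit back. Each good's new loads are at most the larger of its two old loads.

For (i), take $(a,a')=(a_k,a_{k-1})$. Then $\tilde a$ is admissible for load $k-1$ and $\tilde a'$ is admissible for load $k$. By (3), both are optimal, so genericity gives $\tilde a=a_{k-1}$. Since no arc of the path enters $c$, the inclusion follows.

For (ii), let $a$ be optimal for $S$, extended by $a(v)=0$, and let $a'$ be optimal for $S+v$. Suppose $\ell_c(a)>\ell_c(a')$. No arc of the path leaves $0$, so $\tilde a(v)=0$. Thus $\tilde a$ is a feasible assignment of $S$ different from $a$, and $w(\tilde a)<w(a)$. Also $w(\tilde a')\le w(a')$. This contradicts (3). ∎

Let $W_{-c}(T)$ be the optimal welfare of a set $T$ of buyers when good $c$ is unavailable. For $v\notin T$, define
$$\phi_T(v)=v_c-W_{-c}(T+v)+W_{-c}(T).$$
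The *elimination order* of $V$ is obtained by starting from $T=\emptyset$ and repeatedly adding the buyer of $V\setminus T$ that minimizes $\phi_T$.

**Lemma 9.** *For every $T\subset V$, the function $\phi_T$ has no ties on $V\setminus T$. The last $k$ buyers in the elimination order are exactly $A_k(V)$.*

*Proof.* The best welfare that gives $c$ to exactly $V\setminus T$ is
$$\sum_{v\in V\setminus T}v_c+W_{-c}(T).$$
Adding $v$ to $T$ reduces this quantity by $\phi_T(v)$. A tie would therefore produce two assignments with equal welfare.

Take $T=V\setminus A_k(V)$. By Lemma 8(i), the best set of size $|T|+1$ has the form $T+v$. This $v$ must minimize $\phi_T$. Downward induction on $k$ completes the proof. ∎

Let $r_S(v)$ be the position of $v$ in the elimination order of $S+v$, counted from the end. The last buyer has position $1$.

**Lemma 10 (Demand as a rank).** *Let $S+v$ be generic and $\bar p=\bar p(S,b)$.*

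*(i) If $v$ demands $c$ at some Walrasian prices of $S$, then $r_S(v)\le b_c+1$.*

*(ii) At $\bar p$, the buyer $v$ demands exactly one option. If that option is $c$, then $r_S(v)\le b_c$. The converse holds when $\bar p_c>0$.*

*Proof.* (i) Extend the equilibrium assignment of $S$ by giving $c$ to $v$. With the same prices, this is an equilibrium of $S+v$ for supplies $b+e_c$, so it is optimal. Its load $k$ at $c$ is at most $b_c+1$. It is in particular optimal among assignments with that load, so $v\in A_k(S+v)$. Lemma 9 gives the claim.

(ii) Put $e_0=0$. The best feasible welfare of $S+v$ that gives option $j$ to $v$ is
$$v_j+W(S,b-e_j)=W(S,b)+v_j-\bar p_j.$$
Hence $v$ demands precisely the option it receives in the unique optimal assignment of $S+v$. Let $k\le b_c$ be the load of $c$ in that assignment. By Lemma 9, $v$ demands $c$ if and only if $r_S(v)\le k$.

If $\bar p_c>0$, the optimal assignment of $S$ sells out $c$. Lemma 8(ii) then gives $k=b_c$. ∎

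### A.3 Proof of Theorem 4 and Corollary 5

*Exposing the marks.* Start with $T=\emptyset$. Among the unexposed buyers of $V$, select the minimizer of $\phi_T$ and expose its mark. Add the buyer to $T$ only if the mark is $1$. Repeat until all marks are exposed, and let $\omega^c$ list them in reverse order of exposure.

Each selection depends only on marks already exposed. Given $\omega^c$, one can therefore replay the procedure and recover $\xi$. Thus $\xi\mapsto\omega^c$ is a bijection of binary strings that preserves the number of ones. An exchangeable law gives equal probability to strings with the same number of ones. Hence $\omega^c$ has the law of $\xi$.

*Identifying the ranks.* Fix $v\in F$. Consider any step, up to and including the exposure of $v$, at which the selected buyer belongs to $S+v$. At that step, $T$ consists exactly of the previously exposed members of $S+v$. The selected buyer minimizes $\phi_T$ over all unexposed buyers, and hence over the unexposed members of $S+v$.

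These steps therefore reproduce the elimination order of $S+v$ as far as $v$. It follows that $r_S(v)-1$ is the number of sample buyers exposed after $v$. Consequently,
$$\#\{v\in F:r_S(v)\le k\}=z_k(\omega^c)\qquad\text{for every }k\ge1.\tag{4}$$
Theorem 4 follows from (4) and Lemma 10. ∎

*Proof of Corollary 5.* Here $\omega^c$ is a uniform string with $m$ ones and $m$ zeros, where $m=|S|$.

Put $q=\lfloor(1+\eta)b_c\rfloor+1$. If $z_{b_c+1}(\omega^c)\ge q$, then $q\le m$ and the first $q+b_c$ symbols contain at most $b_c$ ones. By (2), this has probability at most
$$\exp\left\{-\frac{(q-b_c)^2}{2(q+b_c)}\right\}\le\exp\left\{-\frac{\eta^2b_c}{2(2+\eta)}\right\}\le e^{-\eta^2b_c/6}.$$

Now put $q'=\lfloor(1-\eta)b_c\rfloor$. If $\bar p_c>0$, then $b_c\le m$. If also $z_{b_c}(\omega^c)\le q'$, the first $q'+b_c\le2b_c$ symbols contain at least $b_c$ ones. This exceeds the mean by at least $\eta b_c/2$, so it has probability at most $e^{-\eta^2b_c/4}$. Theorem 4 gives the result. ∎

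### A.4 Proof of Theorem 3

**(a)–(b) The Beta law.** Define
$$Y_k=\mu\{v:S+v\text{ is generic and }r_S(v)\le k\}.$$
Almost surely, $S+v$ is generic for $\mu$-almost every $v$, and the exceptional set does not depend on the prices. Lemma 10 therefore gives (a) and (b) with $Z_c=Y_{b_c}$ and $Z_c^+=Y_{b_c+1}$. It remains to find the law of $Y_k$.

Draw $M$ further buyers from $\mu$, and let $X_M$ count those with $r_S(v)\le k$. Conditionally on $S$, the law of large numbers gives $X_M/M\to Y_k$.

Conditionally on the unordered population of $n+M$ buyers, the sample is a uniform subset of size $n$. By (4), $X_M$ is distributed as $z_k$ of a uniform string with $n$ ones and $M$ zeros. This is also the law of the number of $M$ further independent uniform variables that fall below $U_{(k)}$. Thus $X_M/M$ converges in distribution to $U_{(k)}$, and $Y_k$ has that law. ∎

**(c) Sufficiency.** Put $x=(1+\varepsilon)b_c/n$. If $x\ge1$, safety at $c$ is automatic. Otherwise (2) gives
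$$P\{Z_c^+>x\}=P\{\mathrm{Bin}(n,x)\le b_c\}\le e^{-\varepsilon^2b_c/4}.$$
If $b_c>n$, then $\bar p_c=0$ and no lower bound is required. Otherwise put $x'=(1-\varepsilon)b_c/n$. Then
$$P\{Z_c<x'\}=P\{\mathrm{Bin}(n,x')\ge b_c\}\le e^{-\varepsilon^2b_c/2}.$$
Summing over goods bounds the failure probability by $2Ke^{-\varepsilon^2B/4}\le\delta$. ∎

**(d) Necessity.** This part adapts the product test of Han et al. (2026).

*Construction.* Form $d=\lfloor K/2\rfloor$ pairs of goods and put $\tau=2\varepsilon$. Give pair $j$ a hidden parameter $\theta_j\in\{-\tau,+\tau\}$. A buyer selects a pair $j$ uniformly. Its values $(x,y)$ for that pair have density
$$1+\theta_j\operatorname{sgn}(x-y)\qquad\text{on }[0,1]^2.$$
Its other values are independent and uniform on $[-2,-1]$. Changing the sign of $\theta_j$ swaps the two goods and leaves the unordered values unchanged in law.

*Reduction.* Since $n=2dB$, clearing requires each good to attract at most a $(1+\varepsilon)/2$ share of its pair's buyers. A good with a positive price must attract at least $(1-\varepsilon)/2$.

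Suppose the less popular good in a pair is priced at least as high as the other. Its share is then at most $(1-\tau)/2<(1-\varepsilon)/2$, so its price must be zero. Both prices are therefore zero, and the other good has share $(1+\tau)/2>(1+\varepsilon)/2$. This contradicts clearing. Hence clearing prices reveal every $\theta_j$ through the order of the two prices in pair $j$.

*Product test.* Put the uniform prior on $\theta$. Condition on the pair selected by each sampled buyer, which is independent of $\theta$. Let $m_j$ be the count in pair $j$, so $\sum_jm_j=2dB$.

The two densities have Hellinger affinity $\sqrt{1-\tau^2}$. For two laws with affinity $\rho$, total variation is at most $\sqrt{1-\rho^2}$, so the Bayes testing error is at least $\rho^2/4$. The error for $\theta_j$ is thus at least $(1-\tau^2)^{m_j}/4$.

The prior and likelihood factor over pairs. The probability of recovering all of $\theta$ is therefore at most
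$$\prod_{j=1}^d\left(1-\frac{(1-\tau^2)^{m_j}}4\right)\le\exp\left\{-\frac d4(1-\tau^2)^{2B}\right\}\le\exp\left\{-\frac d4e^{-16\varepsilon^2B}\right\}.$$
The first step uses Jensen's inequality, and the second uses $1-\tau^2\ge e^{-2\tau^2}$. Success probability $1-\delta$ requires
$$\frac d4e^{-16\varepsilon^2B}\le-\log(1-\delta)\le2\delta.$$
Rearranging proves (d). ∎

### A.5 Proofs of the online corollaries

**Lemma 11 (One block of buyers).** *Split a generic population uniformly into equal halves $S$ and $F$. Let $0<\eta\le1/8$, $L\ge1$, and $\sigma\in\mathbb R^K$ satisfy $\eta^2\sigma_c\ge8L$ for all $c$. Post $\bar p(S,b)$ with $b_c=\lfloor(1-\eta)\sigma_c\rfloor$. With probability at least $1-2Ke^{-L}$, both of the following hold:*

*(i) The demand of $F$ for each good $c$ is at most $\sigma_c$.*

*(ii) The demanded options have total value at least $(1-4\eta)w(a)$ for every assignment $a$ of $F$ with $\ell_c(a)\le(1+\eta)\sigma_c$ for all $c$.*

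*Proof.* Since $\eta\sigma_c\ge1$, we have $b_c\ge(1-2\eta)\sigma_c\ge3\sigma_c/4$. Hence $\eta^2b_c/6\ge L$, and Corollary 5 holds for all goods with the stated probability.

On that event, $N_c\le(1+\eta)b_c\le\sigma_c$. Whenever $\bar p_c>0$, we also have
$$N_c\ge(1-3\eta)\sigma_c\ge(1-4\eta)\ell_c(a).$$
Demand is unique by Lemma 10(ii), so the demanded options have total value $\sum_{v\in F}u_v(\bar p)+\sum_c\bar p_cN_c$. Utilities are nonnegative, so (1) bounds this below by $(1-4\eta)w(a)$. ∎

*Proof of Corollary 6.* Put $\eta=\varepsilon/8$ and $L=\log(20K/\varepsilon)$. If necessary, add a dummy buyer with a density on negative values to make the number of buyers even. Let $x_i$ be the sample and $y_i$ the realized value vector of buyer $i$.

Choose a uniform half $I$ of the indices, and take $\sigma=s/2$ in Lemma 11. Offer $\bar p(x_I,b)$ to buyers outside $I$, and $\bar p(x_{I^c},b)$ to buyers in $I$.

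Consider the hybrid populations $h=(x_I,y_{I^c})$ and $h'=(y_I,x_{I^c})$, each indexed by buyer. Given $I$, the pair $(h,h')$ has the law of $(x,y)$. It is therefore independent of $I$. Conditionally on $(h,h')$, apply Lemma 11 to both hybrids. The event $E_1$ that either application fails has conditional probability at most $4Ke^{-L}$.

Let $E_2$ be the event that the optimal assignment of $y$ places more than $(1+\eta)s_c/2$ buyers from either half on some good $c$. By (2), its probability given $y$ is at most $2Ke^{-L}$.

Outside $E_1\cup E_2$, total demand is within supply. Every buyer then receives its demanded option in any arrival order, and welfare is at least $(1-\varepsilon/2)\mathrm{OPT}$. Welfare is always nonnegative. Since $\mathrm{OPT}\le W(h,s)+W(h',s)$,
$$\mathbb E[\mathrm{OPT}\,\mathbf 1_{E_1\cup E_2}]\le(8+2)Ke^{-L}\,\mathbb E\,\mathrm{OPT}=\frac\varepsilon2\,\mathbb E\,\mathrm{OPT}.$$
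Expected welfare is therefore at least $(1-\varepsilon/2)^2\,\mathbb E\,\mathrm{OPT}\ge(1-\varepsilon)\mathbb E\,\mathrm{OPT}$.

For identically distributed buyers, condition on the unordered union of $x$ and $y$, and apply Lemma 11 once with $\sigma=s$. The optimal welfare of the union dominates $\mathrm{OPT}$ and has mean at most $2\mathbb E\,\mathrm{OPT}$. Failure thus costs at most $4Ke^{-L}\mathbb E\,\mathrm{OPT}$, and the same conclusion follows. ∎

*Proof of Corollary 7.* Insert generic dummy buyers with negative values at uniformly random positions, so that the population size $n$ is a multiple of $2^J$. Sell nothing to the first $n2^{-J}$ arrivals.

For $j=J,\dots,1$, let $S_j$ be the first $n2^{-j}$ arrivals and $F_j$ the next $n2^{-j}$. Price $F_j$ from $S_j$ as in Lemma 11, with
$$\sigma=2^{-j}s,\qquad\eta_j=\frac{\varepsilon\,2^{j/2}}{16},\qquad L=\log(3KJ/\varepsilon).$$
We have $\eta_j\le1/8$ because $2^J\le2/\varepsilon$, and $\eta_j^2\sigma_c=\varepsilon^2s_c/256\ge8L$. Given $S_j\cup F_j$, the split is uniform, so the lemma applies.

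Let $a^*$ be the optimal assignment of the whole population, and let $w_j$ be its welfare on $F_j$. By (2), its load on $c$ within $F_j$ exceeds $(1+\eta_j)2^{-j}s_c$ with probability at most $e^{-L}$.

Thus, with probability at least $1-3KJe^{-L}=1-\varepsilon$, total demand is at most $\sum_j2^{-j}s\le s$ and welfare is at least
$$X=\sum_{j=1}^J(1-4\eta_j)w_j.$$
Every buyer has nonnegative value under $a^*$, so $0\le X\le\mathrm{OPT}$. Also $\mathbb Ew_j=2^{-j}\mathrm{OPT}$. Hence
$$\mathbb EX\ge\left(1-2^{-J}-\frac\varepsilon4\sum_{j\ge1}2^{-j/2}\right)\mathrm{OPT}\ge(1-2\varepsilon)\mathrm{OPT}.$$
The failure event costs at most a further $\varepsilon\,\mathrm{OPT}$. ∎
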